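# The Typical Yes-Instance of Clique Cover: Structure, Heuristics, and Data Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the typical structure and the asymptotic number of labeled $n$-vertex graphs whose edges can be covered by $k$ cliques. The result holds for $(\log n)/c\le k\le n^{1+c}$, outside windows of width less than $n^{1-c}$ around the positive multiples of $n/3$, where $c>0$ is a small absolute constant. In this range, almost every such graph has a unique minimum cover. Kellerman's heuristic from 1973 finds it when run in degree order with the usual postprocessing. In the same range, the data reduction rules of Gramm, Guo, Hüffner, and Niedermeier solve almost every instance if $k<n/3$, and almost never apply if $k>n/3$. Finally, for $n\ll k\ll n^2/\log^3n$, we show that a fraction $2^{-(2/9+o(1))n^3/k}$ of all graphs can be covered by $k$ cliques.

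## 1 Introduction

Simple heuristics and data reduction rules often perform far better than their worst-case guarantees. One way to study this gap without choosing a generative model is to ask how an algorithm behaves on almost all instances that have a solution of a given size. Turner [18] did so for graph coloring. We do so for the following problem.

> CLIQUE COVER
> **Input:** A graph $G$ on $n$ vertices and a number $k$.
> **Question:** Is $E(G)$ the union of the edge sets of at most $k$ cliques?

Gramm, Guo, Hüffner, and Niedermeier [8] accelerated the heuristic of Kellerman [12] and Kou, Stockmeyer, and Wong [14]. They also gave reduction rules that leave at most $2^k$ vertices (see also Gyárfás [9]). In their experiments, the heuristic was close to optimal on real data, and synthetic instances with small covers were easy. Worst-case analysis later pointed the other way. There is no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [3], and no $2^{2^{o(k)}}n^{O(1)}$-time algorithm under the Exponential Time Hypothesis [4].

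Earlier average-case work concerns specific models. The random graph $G(n,1/2)$ needs $\Theta(n^2/\log^2n)$ cliques [6]. For independently planted random cliques, Behrisch and Taraz [1] treat sparse graphs, and Nikoletseas, Raptopoulos, and Spirakis [15] study identifiability in dense ones. Göbel, Ruff, and Schiller [7] recover planted cliques of size $\omega(\sqrt{n\log n})$ in polynomial time. To our knowledge, the uniform distribution on yes-instances has not been analyzed in the literature. The obstacle is that one graph can have very many covers, so counting covers says little about graphs.

Let $\mathcal G(n,k)$ be the set of graphs on $V=\{1,\dots,n\}$ that can be covered by at most $k$ cliques. Call $k$ *$c$-admissible* if
$$(\log n)/c\le k\le n^{1+c}\qquad\text{and}\qquad |3k-jn|\ge n^{1-c}\ \text{ for all integers } j\ge1 .$$
All but a vanishing fraction of the integers up to $n^{1+c}$ are admissible.

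Our main result (Sect. 2) holds for some absolute $c>0$ and all $c$-admissible $k$. Almost every graph in $\mathcal G(n,k)$ splits into $\lceil 3k/n\rceil$ cliques and one independent set. The sizes of these parts are nearly in arithmetic progression, and the edges between them are random. Thus the structure changes at each multiple of $n/3$ in this range. We also obtain an asymptotic formula for $|\mathcal G(n,k)|$ and uniqueness of the minimum cover.

Two algorithmic consequences follow for admissible $k$. The heuristic, run in degree order, is exactly optimal on almost all of $\mathcal G(n,k)$ (Sect. 3). The reduction rules of [8] pass from complete success to complete failure at $k=n/3$ (Sect. 4). Separately, we determine the exponential rate of the fraction of graphs in $\mathcal G(n,k)$ for all $n\ll k\ll n^2/\log^3n$ (Sect. 7).

The proof (Sects. 5 and 6) first finds an approximate structure and then removes the defects. This plan goes back to Erdős, Kleitman, and Rothschild [5]. Comparable phenomena are known for chordal graphs, almost all of which are split [2], and for partial orders of given density, which undergo infinitely many phase transitions [17]. We use the container idea of Kleitman and Winston [13] and a stability bound for maximal independent sets [11, 16].

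## 2 Layered Graphs

Put $t=\lceil 3k/n\rceil$. Consider a partition of $V$ into *levels* $V_0,\dots,V_t$. A *cross pair* has its ends in different levels. We write $n_i=|V_i|$, $\mathbf n=(n_0,\dots,n_t)$, $V_{>i}=\bigcup_{j>i}V_j$, $m_i=|V_{>i}|$, and
$$e(\mathbf n)=\sum_i n_im_i,\qquad \kappa(\mathbf n)=\sum_i m_i=\sum_i i\,n_i .$$
The partition is a *layering* of $G$ if $V_0,\dots,V_{t-1}$ are cliques and $V_t$ is independent. Its $\kappa(\mathbf n)$ *standard cliques* are
$$K(u,i)=\{u\}\cup(N(u)\cap V_i),\qquad u\in V_{>i}.$$
The number of pairs consisting of a graph and a layering with $\kappa(\mathbf n)=k$ is
$$Z=\sum_{\mathbf n:\ \kappa(\mathbf n)=k}\binom{n}{\mathbf n}2^{e(\mathbf n)},$$
where $\binom n{\mathbf n}$ is the multinomial coefficient.

THEOREM 2.1. *There is $c>0$ such that the following holds for all large $n$ and all $c$-admissible $k$. All but a fraction $1/n$ of the graphs in $\mathcal G(n,k)$ have a layering with $\kappa(\mathbf n)=k$ whose standard cliques form the only cover by at most $k$ cliques. Moreover, $|\mathcal G(n,k)|=(1\pm1/n)Z$.*

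For admissible $k<n/3$, almost all of these graphs are therefore split graphs, and their number is $(1\pm1/n)\binom nk2^{k(n-k)}$.

**Level sizes.** Define
$$\lambda=\frac{6(tn-2k)}{t(t+1)(t+2)},\qquad a_i=\frac n{t+1}+\lambda\Big(\frac t2-i\Big),\qquad \Phi=e(\mathbf a).$$
Then $\sum a_i=n$, $\sum ia_i=k$, and
$$a_t=\frac{2(3k-(t-1)n)}{(t+1)(t+2)},\qquad \lambda-a_t=\frac{2(tn-3k)}{t(t+1)} .$$
We have $e(\mathbf n)=(n^2-\sum n_i^2)/2$, and $a_i+\lambda i$ does not depend on $i$. Hence every $\mathbf n$ with sum $n$ satisfies
$$e(\mathbf n)+\lambda(k-\kappa(\mathbf n))=\Phi-\tfrac12\|\mathbf n-\mathbf a\|_2^2. \tag{1}$$
One may think of $\lambda$ as the price of a clique in bits.

**Conventions.** If Theorem 2.1, 3.1, or 4.1 failed for every $c$, letting $c\to0$ would give a sequence of counterexamples with $n\to\infty$. Some subsequence would fall under one of two cases.

- *Case S:* $k/\log n\to\infty$ and $k=o(n)$. Put $R=2$.
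- *Case L:* $\Omega(n)\le k\le n^{1+o(1)}$ and $\min(a_t,\lambda-a_t)\ge n^{1-o(1)}$. Put $R=\max\{\log n,\,t,\,n/a_t,\,n/(\lambda-a_t)\}=n^{o(1)}$.

It therefore suffices to prove the three theorems along such sequences, with $n^{-\omega(1)}$ in place of $1/n$. A fraction $n^{-\omega(1)}$ is *negligible*, and *almost always* means outside a negligible fraction of $\mathcal G(n,k)$.

We write $\tilde O(x)$ for a quantity of absolute value at most $R^{O(1)}x$, and $\tilde o(x)$ for one of absolute value at most $R^{-\omega(1)}x$. A quantity is $\tilde\Omega(x)$ if it is at least $R^{-O(1)}x$. All estimates are uniform over vertices, cliques, and levels. In Case S these are the ordinary symbols. In both cases,
$$t=\tilde O(1),\quad k=\tilde O(n),\quad \log n=\tilde o(k),\quad a_t=\tilde\Omega(k),\quad \lambda-a_t=\tilde\Omega(n).$$
Logarithms are binary. For $x\le1/2$, an $N$-set has at most $2^{h(x)N}$ subsets of size at most $xN$, where $h(x)\le2\sqrt x$ is the binary entropy.

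A layering with $\kappa(\mathbf n)=k$ is *typical* if $\|\mathbf n-\mathbf a\|_2\le\sqrt k$ and the following hold.

**(a)** For every level $V_i$ and every set $S$ of one or two vertices outside it, each adjacency pattern to $S$ occurs on a fraction $2^{-|S|}\pm((\log n)/k)^{1/4}$ of $V_i$.

**(b)** If $t\ge2$, there is a non-edge between any $n_0/5$ vertices of $V_0$ and any $n_1/5$ vertices of $V_1$.

LEMMA 2.1. *All but a negligible fraction of the $Z$ pairs are typical. The standard cliques of a typical layering cover the graph. A graph has at most one typical layering, and sorting by decreasing degree lists its levels in the order $V_0,\dots,V_t$.*

*Proof.* Round $a_2,\dots,a_t$ to integers and solve for the first two entries. This gives an integer vector $\mathbf n^*$ with sum $n$, with $\kappa(\mathbf n^*)=k$, and with $n_i^*=a_i+O(t^2)$. By (1), $Z\ge\binom n{\mathbf n^*}2^{\Phi-\tilde O(1)}$.

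In Case S, $\mathbf n^*=\mathbf a$ is the only term of $Z$. In Case L, we use $\binom n{\mathbf n}\le\binom n{\mathbf n^*}n^{\|\mathbf n-\mathbf n^*\|_1}$ and sum over each coordinate separately. Each such sum is $2^{O(\log^2n)}$, so
$$\sum_{\text{all }\mathbf n}\binom n{\mathbf n}2^{\Phi-\|\mathbf n-\mathbf a\|_2^2/4}\le2^{\tilde O(1)}Z. \tag{2}$$
By (1) and (2), the terms of $Z$ with $\|\mathbf n-\mathbf a\|_2>\sqrt k$ are negligible.

For a fixed partition, the cross pairs are independent fair coins. Chernoff's bound gives (a), and a union bound gives (b), with negligible failure probability.

The standard cliques cover all cross edges. By (a), any two vertices of $V_i$, $i<t$, have a common neighbor $u\in V_t$, so they lie in $K(u,i)$. Also by (a), degrees are $(n+a_i)/2+\tilde o(n)$ in $V_i$ for $i<t$, and $(n-a_t)/2+\tilde o(n)$ in $V_t$. Consecutive main terms differ by at least $\lambda/2=\tilde\Omega(n)$, so degrees determine levels. $\square$

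In particular,
$$|\mathcal G(n,k)|\ge(1-n^{-\omega(1)})Z\ge2^{\Phi-\tilde O(1)}. \tag{3}$$
Sects. 5 and 6 show that almost always there is a typical layering whose standard cliques form the unique minimum cover. We first draw the algorithmic conclusions.

## 3 The Heuristic

Kellerman's heuristic handles the vertices one at a time. Let $W$ be the set of earlier neighbors of the current vertex $u$. If $W$ is empty, the clique $\{u\}$ is opened. Otherwise $u$ joins existing cliques contained in $W$, after which their vertices are removed from $W$. While $W$ is nonempty, the heuristic picks an existing clique $C$ maximizing $|C\cap W|$, opens $(C\cap W)\cup\{u\}$, and removes $C$ from $W$. The postprocessing of [14] then successively discards cliques all of whose edges are covered by other remaining cliques.

THEOREM 3.1. *For some $c>0$, all large $n$, and all $c$-admissible $k$, Kellerman's heuristic in order of decreasing degree, followed by the postprocessing, returns a minimum cover for all but a fraction $1/n$ of $\mathcal G(n,k)$.*

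*Proof.* Take a typical layering. Its levels are processed in order. We claim that, before a vertex $u\in V_j$ is handled, the list consists of

- the cliques $V_i$ with $i<j$,
- the standard cliques of all processed vertices, and
- the processed part of $V_j$, provided that $j<t$ and this part has at least two vertices (at least one if $j=0$).

This is clear throughout $V_0$, so let $j\ge1$. By (a), neither $V_i$ nor any $K(w,i)$ with $i<j$ is contained in $N(u)$. Thus $u$ joins the third kind of clique if it is present, and no other.

Now $W$ is a union of whole sets $N(u)\cap V_i$. If $u$ is the second vertex of $V_j$ and $j<t$, then $W$ also contains the first vertex. As long as $N(u)\cap V_i$ is part of $W$, the clique $V_i$ meets $W$ in $(\frac12+o(1))n_i$ vertices, while each $K(w,i)$ meets it in at most $(\frac14+o(1))n_i$. Afterwards each of these cliques meets $W$ in at most one vertex.

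The loop therefore picks the cliques $V_i$ and opens exactly the cliques $K(u,i)$. If the first vertex of $V_j$ is left over, one more step opens the clique consisting of it and $u$. This proves the claim.

The final list consists of $V_0,\dots,V_{t-1}$ and the standard cliques. The edges from $u$ to $V_i$ lie only in $K(u,i)$, so no standard clique is discarded. Every $V_i$ is discarded, since the standard cliques cover the graph. $\square$

## 4 Data Reduction

We recall what we need about the rules of [8]. Rule 1 deletes a vertex that has no uncovered edge. Rule 2 selects a maximal clique if it is the only one containing some uncovered edge. Rule 3, which includes the removal of twins, requires at least that there be distinct vertices $p,v$ with $N(p)\subseteq N[v]$.

THEOREM 4.1. *For some $c>0$, all large $n$, and all $c$-admissible $k$, the following holds for all but a fraction $1/n$ of $\mathcal G(n,k)$. If $k<n/3$, then Rules 1 and 2, applied exhaustively in any order, solve the instance. If $k>n/3$, then none of Rules 1–3 applies.*

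*Proof.* Take a typical layering, and first let $t=1$. The only maximal clique containing a vertex $u\in V_1$ is $N[u]$, and this stays true when other vertices are deleted. So Rule 2 applies to every uncovered edge at $u$. An uncovered edge $vv'$ inside $V_0$ has a common neighbor $u\in V_1$. Then $uv$ is uncovered too, since selecting $N[u]$ would have covered $vv'$. Hence the rules stop only at the empty graph.

Now let $t\ge2$. There is no isolated vertex. By (a), any two vertices have at least $n_i/5$ common neighbors in $V_i$ for $i=0,1$. By (b), their common neighborhood is not a clique, so Rule 2 does not apply. Given $p\ne v$, choose $i\in\{0,1\}$ with $v\notin V_i$. By (a), $p$ has a neighbor in $V_i$ that is not adjacent to $v$, so Rule 3 does not apply. $\square$

## 5 Rough Structure

A *$k$-cover* of $G$ is a list of $k$ vertex sets, called *members*, such that two vertices are adjacent exactly if they share a member. Members may be empty or repeated. Fix an arbitrary $k$-cover for each graph in $\mathcal G(n,k)$.

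We argue by encoding. By (3), a family of graphs that can be encoded with $\Phi-\tilde\Omega(k^2)$ bits is negligible. Suppose, for instance, that each occurrence of some feature saves $\tilde\Omega(k)$ bits in an encoding of length $\Phi+\tilde o(k^2)$. Then almost always there are $\tilde o(k)$ occurrences: exclude $R^{-j}k$ occurrences for each fixed $j$, and let $j$ grow slowly.

Define
$$\sigma=\Big(\frac{\lambda-a_t}{4n}\Big)^2,\qquad \eta=\min\Big\{\frac{a_t}{70k},\frac{\sigma n}{3k}\Big\},\qquad \varepsilon=\Big(\frac\eta{16}\Big)^2 .$$
All three are $\tilde\Omega(1)$. A cover is *rough* if there are a vertex partition $V_0,\dots,V_t$ and a partition of the members into classes $\mathcal C_0,\dots,\mathcal C_t$, of sizes $k_0,\dots,k_t$, with the following properties.

**(C1)** $n_i=a_i+\tilde o(k)$ for all $i$.

**(C2)** $k_i=m_i+\tilde o(k)$ for all $i$, where $m_t=0$.

**(C3)** For $i<t$, each member of $\mathcal C_i$ has $\tilde o(k)$ vertices outside $V_i$. Each member of $\mathcal C_t$ has at most $\sigma n$ vertices outside $V_t$.

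We write $M_i$ for the $n_i\times k_i$ incidence matrix between $V_i$ and $\mathcal C_i$. All other incidences are *off-level*.

LEMMA 5.1. *In Case S, the cover is almost always rough.*

*Proof.* Here $t=1$ and $\Phi=nk-k^2$. Nonadjacent vertices have disjoint rows in the $n\times k$ incidence matrix. At most $n^{6k}(3/4)^{3k^2}2^{nk}\le2^{\Phi-k^2/5}$ matrices have $3k$ vertex-disjoint pairs of this kind. So almost always a maximal matching in the complement graph has a vertex set $W$ with $|W|\le6k$. The set $V\setminus W$ is a clique.

The graph is determined by $W$ and its rows, which take $O(k^2)$ bits, and by the sets $N(v)\cap W$ for $v\notin W$. Each of these sets is a union of traces of members on $W$. Let $2^u\le 2^k$ be the number of such unions. As $k^2=o(nk)$, almost always $u=k-o(k)$.

Let $L_\delta$ count the vertices of $W$ that lie in at most $\delta k$ members. Any other vertex of $W$ is missed by at most $2^{(1-\delta)k}$ subfamilies. Hence
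$$2^u\le2^{L_\delta}+6k\,2^{(1-\delta)k}. \tag{4}$$
It follows that $L_\delta\ge k-o(k)$ for every fixed $\delta>0$. We can thus choose $V_1\subseteq W$ of size $k-o(k)$ whose vertices each lie in $o(k)$ members. Put $V_0=V\setminus V_1$.

The incidence matrix now takes $\Phi+o(k^2)$ bits. Each further row with at most $k/3$ ones saves $\Omega(k)$ bits, so almost always $L_{1/3}\le k+o(k)$. Arguing as for (4), at most $2^{k-\delta k+o(k)}+6k2^{2k/3}$ unions contain a given set of $\delta k$ vertices of $V_1$.

Suppose that, for a fixed $\delta>0$, some member has more than $\delta k$ vertices in $V_1$ and more than $\delta n$ in $V_0$. Naming it costs $n$ bits and restricts at least $\delta n-6k$ neighborhoods to those unions. The graph then takes $nk-\Omega(nk)$ bits, which is a negligible case.

So, for some $\delta\to0$, every member has at most $\delta k$ vertices in $V_1$ or at most $\delta n$ in $V_0$. Put the former members into $\mathcal C_0$ and the rest into $\mathcal C_1$. The set $V_1$ has $o(k^2)$ incidences, so $k_1=o(k)$ if $\delta$ decreases slowly enough. $\square$

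Case L needs an inequality. For $r\ge0$, define $\mu(r)\ge0$ by $\sum_{i\ge0}\max\{\mu(r)-i\lambda,0\}=r$, and let
$$\Gamma(r)=\int_0^r(y-\mu(y))\,dy .$$
The derivative $\Gamma'$ vanishes on $[0,\lambda]$ and has slope between $1/2$ and $1$ afterwards. Thus $\Gamma$ is convex, and $\Gamma(r)\ge(r-\lambda)^2/4$ for $r\ge\lambda$. With $z_i=a_i+\dots+a_t$, we have $\mu(z_i)=a_i$.

LEMMA 5.2. *We have $\Gamma(n)=\Phi-\lambda k$. Let $\lambda<b\le n$, $r\le n$, and $0<x\le\min(b,r)$. Put $w=1-\lambda/b$ and $s=\Gamma(r)-\Gamma(r-x)-wx(r-b)$. Then*
$$s\ge\begin{cases}x\,\Gamma(r)/r+wx(b-r)&\text{if }b\ge r,\\[4pt] x\left(\dfrac{(b-\mu(r))^2}{2n}+\dfrac{(b-x)(r-\lambda)^2}{4n^2}\right)&\text{if }b<r.\end{cases}$$

*Proof.* For $r\ge\lambda$ and $0\le y\le r$, let $\psi_r(y)=\Gamma(r-y)+(y-\lambda)(r-y)$. Its derivative is $\mu(r-y)+\lambda-y$. This has slope at most $-1$, and it vanishes at $y=\mu(r)$ because $\mu(r-\mu(r))=\mu(r)-\lambda$. The maximum $\psi_r(\mu(r))$ equals $\Gamma(r)$, since both vanish at $r=\lambda$ and have derivative $r-\mu(r)$. Therefore
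$$\Gamma(r)-\psi_r(b)\ge(b-\mu(r))^2/2\qquad\text{for } b\le r.$$
We also get $\Gamma(z_i)=\Gamma(z_{i+1})+(a_i-\lambda)z_{i+1}$ for $i<t$. Summing, with $\Gamma(z_t)=0$, gives $\Gamma(n)=\Phi-\lambda k$.

The case $b\ge r$ follows from convexity. For $b<r$, write
$$s=\frac xb\big(\Gamma(r)-\psi_r(b)\big)+x\int_0^1\big(\Gamma'(r-xy)-\Gamma'(r-by)\big)\,dy .$$
The integrand is nonnegative, and it is at least $(b-x)y/2$ for $y\le(r-\lambda)/n$. $\square$

LEMMA 5.3. *In Case L, the cover is almost always rough.*

*Proof.* **Containers.** Start with $F=\emptyset$. While some member has more than $n^{3/2}$ pairs outside $F$, add all its pairs to $F$. This happens at most $\sqrt n$ times, so $F$ can be described with $O(n^{3/2})$ bits. Let $H$ be the complement of $F$, and put $\Delta=n^{7/8}$.

For a member $C$, let $C'$ consist of its vertices with at most $n^{3/4}$ $H$-neighbors in $C$. Then $|C\setminus C'|\le2n^{3/4}$. Start with $B=V$. While some $v\in C'$ has more than $\Delta$ $H$-neighbors in $B$, record $v$ and delete these neighbors from $B$. Finally, delete simultaneously all vertices that still have more than $\Delta$ $H$-neighbors in $B$. None of them is in $C'$.

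The resulting *container* $B$ is determined by $F$ and at most $n^{1/8}$ recorded vertices. The graph $H[B]$ has maximum degree at most $\Delta$, and $|C\setminus B|\le3\Delta$. The *sketch*, consisting of $F$ and all the sets $B$ and $C\setminus B$, therefore takes $\tilde o(n^2)$ bits.

**Graphs with a given sketch.** For any $U\subseteq V$, the graph is determined by the sketch, the sets $C\cap B\cap U$, and one bit for each $H$-pair not contained in $U$. Let $\beta(v)$ be the maximum of $\lambda$ and the sizes of the containers containing $v$. Take $U=\{v:\lambda/\beta(v)\ge\tau\}$ with $\tau$ uniform in $[0,1]$. Each member then costs at most $\lambda$ bits in expectation. Hence at most $2^{\lambda k+\gamma}$ graphs share the sketch, where
$$\gamma=\sum_{uv\in H}\Big(1-\frac{\lambda}{\max\{\beta(u),\beta(v)\}}\Big).$$
By (3) and Lemma 5.2, almost always $\gamma\ge\Gamma(n)-\tilde o(n^2)$.

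**Finding the levels.** Go through the containers larger than $\lambda$ by decreasing size, skipping those that contain no new vertex. Suppose that step $j\in\{1,\dots,p\}$ has a container of size $b_j$ with a set $N_j$ of $x_j$ new vertices. Put $w_j=1-\lambda/b_j$, $r_1=n$, and $r_{j+1}=r_j-x_j$. Let $f_j$ count the $F$-pairs between $N_j$ and the $r_{j+1}$ vertices not yet seen. Define
$$P=\sum_jw_jf_j,\qquad Q=\sum_jw_jx_j(b_j-x_j).$$
Each vertex of $N_j$ has at least $b_j-x_j-\Delta$ $F$-neighbors in earlier sets, and the weights $w_j$ are nonincreasing. Thus $P\ge Q-n\Delta$. Also,
$$\gamma\le\sum_jw_j(x_jr_{j+1}-f_j)+n\Delta=\sum_jw_jx_j(r_j-b_j)-(P-Q)+n\Delta .$$
Let $s_j\ge0$ be the quantity of Lemma 5.2 for $(b_j,r_j,x_j)$. Telescoping gives
$$\sum_js_j+\Gamma(r_{p+1})+(P-Q)\le\Gamma(n)-\gamma+n\Delta .$$
Consequently $r_{p+1}\le\lambda+\tilde o(n)$ and $P\le Q+\tilde o(n^2)$, and $\sum s_j\le\delta^2n^2$ for some positive $\delta=\tilde o(1)$.

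Call step $j$ *tight* if $s_j\le\delta x_jn$. The other steps together account for at most $\delta n$ new vertices. By Lemma 5.2, in a tight step with $r_j\ge\lambda+a_t$, both $b_j$ and $x_j$ equal $\mu(r_j)+\tilde o(n)$.

For $i<t$ we have $z_i\ge\lambda+2a_t$. So if $z_i+\tilde o(n)$ vertices are unseen, another tight step must occur. It has $a_i+\tilde o(n)$ new vertices and leaves $z_{i+1}+\tilde o(n)$ unseen. Since $r-\mu(r)$ is 1-Lipschitz, the errors accumulate only additively over these $t=\tilde O(1)$ rounds. Let $V_0,\dots,V_{t-1}$ be the sets $N_j$ of the first $t$ tight steps, and let $V_t$ be the rest. This proves (C1).

**Assigning the members.** The $t$ chosen steps and the non-tight steps contribute $\tilde o(n^2)$ to $Q$. Every later step has $r_j\le a_t+\tilde o(n)=\lambda-\tilde\Omega(n)$, so $s_j\ge w_jx_j\tilde\Omega(n)$ by Lemma 5.2. These steps also contribute $\tilde o(n^2)$. Hence $P=\tilde o(n^2)$.

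The chosen steps have $w_j=\tilde\Omega(1)$, so their values $f_j$ sum to $\tilde o(n^2)$. Any other cross pair of $F$ touches a new vertex of a non-tight step. Thus $F$ has $\tilde o(n^2)$ cross pairs, and so does every member.

A set with $y$ vertices outside the level that it meets most has at least $y^2/2$ cross pairs. Assign each member to that level. It then has $\tilde o(n)$ off-level vertices, which proves (C3).

**Class sizes.** The two partitions, the off-level incidences, and the at most $n\Delta$ non-edges inside $V_0,\dots,V_{t-1}$ take $\tilde o(n^2)$ bits. For each $\ell\in\{0,\dots,t\}$, the graph is then determined by $M_\ell,\dots,M_t$ and the cross pairs touching $V_0,\dots,V_{\ell-1}$. This takes $\Phi+T_\ell+\tilde o(n^2)$ bits, where $T_\ell=\sum_{i\ge\ell}a_i(k_i-m_i)$. So almost always $T_\ell\ge-\tilde o(n^2)$ for all $\ell$. On the other hand,
$$\frac{T_0}{a_0}+\sum_{\ell=1}^tT_\ell\Big(\frac1{a_\ell}-\frac1{a_{\ell-1}}\Big)=k-\kappa(\mathbf n)=\tilde o(n).$$
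All coefficients lie between $\tilde\Omega(1/n)$ and $\tilde O(1/n)$. Hence every $T_\ell$ is $\tilde o(n^2)$, and taking differences gives (C2). $\square$

Two kinds of vertices need special care. Let $X$ consist of the vertices $v\in V_i$ that lie in a member of some $\mathcal C_j$ with $i<j<t$. Let $Y$ consist of the vertices $v\in V_i$, $i<t$, for which some other vertex of $V_i$ shares no member of $\mathcal C_i$ with $v$.

LEMMA 5.4. *Almost always the partitions can be chosen to satisfy (C1)–(C3) and the following.*

**(C4)** *Every member outside $\mathcal C_t$ has more than $\sigma n$ vertices.*

**(C5)** *For $i<t$, each vertex of $V_i$ lies in at least $\varepsilon k$ members of $\mathcal C_i$, and each vertex of $V_{>i}$ lies in fewer.*

**(C6)** $|X|+|Y|=\tilde o(k)$.

*Proof.* Encode a rough cover by its partitions, the members of $\mathcal C_t$, the off-level incidences of the other members, and $M_0,\dots,M_{t-1}$. The length is
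$$nk_t+\sum_{i<t}n_ik_i+\tilde o(k^2)=\Phi+\tilde o(k^2). \tag{5}$$
In Case S, this uses $nk_1+n_0k_0=n_0k+n_1k_1$.

A row or column of some $M_i$, $i<t$, with density below $1/3$ saves $\tilde\Omega(k)$ bits. Treating rows and columns separately, we see that almost always there are $\tilde o(k)$ of each.

Move all members with at most $\sigma n$ vertices to $\mathcal C_t$. Since $\sigma n\le\lambda/16$, only $\tilde o(k)$ members move. Then put each vertex into the first level $i<t$ for which it lies in at least $\varepsilon k$ members of $\mathcal C_i$, or into $V_t$ if there is none. Since $\varepsilon k\le a_t/4$, a vertex that moves had a row of density below $1/3$, or at least $\varepsilon k$ off-level incidences with $\mathcal C_0,\dots,\mathcal C_{t-1}$. There are $\tilde o(k)$ such vertices. Now (C1)–(C5) hold, and (5) applies to the new partitions.

Join two vertices of $Y$ if they belong to the same level $V_i$ and have disjoint rows in $M_i$. This graph has no isolated vertex, so it has a dominating set of size at most $|Y|/2$. For each remaining vertex, name it and a dominator, and omit the at least $\varepsilon k$ entries that must be zero. This saves at least
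$$\varepsilon k|Y|/3 \tag{6}$$
bits. Hence almost always $|Y|=\tilde o(k)$.

In Case S, $X$ is empty. In Case L, fix $\ell<t$. In the encoding, replace $M_0,\dots,M_\ell$ by $Y$, the graph $G[Y]$, and one bit for each cross pair touching $V_0,\dots,V_\ell$. This still determines $G$, and by (C2) it has length $\Phi+\tilde o(k^2)$. Each $v\in X\cap V_\ell$ lies in a member of a later class that is completely described. Naming $v$ and this member saves $\tilde\Omega(n)$ bits, by (C3) and (C4). So almost always $|X\cap V_\ell|=\tilde o(k)$ for every $\ell$. $\square$

## 6 Exact Structure

The next lemma is a stability form of the Hujter–Tuza bound [10]. Results of this kind are due to Kahn and Park [11] and to Palmer and Patkós [16]. We include a proof of the version we need.

LEMMA 6.1. *Let $A$ be the bipartite incidence graph of a list of sets and its ground set. If $A$ has $N$ nodes and a maximum induced matching misses $d$ of them, then the subfamilies have at most $2^{N/2-d/70}$ distinct unions.*

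*Proof.* A union corresponds to the maximal independent set of $A$ formed by the sets inside it and the points outside it. Let $\rho=1.4$, and let $\nu$ be the induced matching number. We show by induction that a bipartite graph has at most $\rho^N(2/\rho^2)^\nu$ maximal independent sets. This suffices because $\log(2/\rho^2)>1/35$.

The bound is multiplicative over components and holds for $N\le2$. Passing to an induced subgraph does not increase $\nu$. So let $A$ be connected with $N\ge3$.

- If a node has degree at least three, branch on excluding or including it. This deletes one node or at least four, and $\rho^{-1}+\rho^{-4}<1$.
- If $A$ is a path, a maximal independent set contains the first or the second node, and $\rho^{-2}+\rho^{-3}<1$.
- If $A$ is a cycle, take consecutive nodes $w,v,w'$. The set contains $v$, or $w$, or $w'$ but not $w$, and $2\rho^{-3}+\rho^{-4}<1$. $\square$

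Consider a cover satisfying (C1)–(C6). For $i<t$, let $A_i$ be the incidence graph between $\mathcal C_i$ and $V_{>i}$. Fix a maximum induced matching in $A_i$, and let $d_i$ count the nodes it misses. Put $d=\sum_{i<t} d_i$. The *defect* of the cover is
$$D=d+|X|+|Y|+k_t .$$

LEMMA 6.2. *Fix the vertex partition and an integer $D\ge1$. At most $2^{\Phi-\|\mathbf n-\mathbf a\|_2^2/2-\tilde\Omega(k)D}$ graphs have a cover of defect $D$ that satisfies (C1)–(C6) with this partition.*

*Proof.* First describe the members of $\mathcal C_t$. By (C3), each takes at most $n_t+h(\sigma)n\le\lambda-\tilde\Omega(k)$ bits. It remains to describe the graph $G'$ generated by the other members.

**The skeleton.** We record $X$, $Y$, $G'[Y]$, and every $A_i$ up to renaming members. To record $A_i$, name each matched member after its partner, and list the unmatched nodes with their neighborhoods. By (C3) and (C5), each neighborhood has at most $\varepsilon k$ elements. It lies in a set of size at most $2k$, because $k_i\le k$ and $m_i\le k+\tilde o(k)$. It thus takes at most $2kh(\varepsilon)\le\eta k/4$ bits. By (C6), the skeleton and all the counts involved take at most
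$$\eta kd/4+\tilde o(k)D \tag{7}$$
bits.

The skeleton determines $G'$ inside every level. What is missing are the sets $N^+(v)=N_{G'}(v)\cap V_{>i}$ for $v\in V_i$, $i<t$. If $v\notin X$, then $N^+(v)$ is the union of two sets. The first comes from classes $\mathcal C_j$ with $j<i$ and is known from the skeleton. The second is a union of traces of members of $\mathcal C_i$ on $V_{>i}$.

We give three encodings of the sets $N^+(v)$ and compare their lengths with
$$\Lambda=\sum_{i<t}\big((n_i-\lambda)m_i+\lambda k_i\big).$$
In all three, $N^+(v)$ is written out with $m_i$ bits when $v\in X\cap V_i$. Put $n_i'=|V_i\setminus X|$. Since $a_i-\lambda=a_{i+1}$, we have $a_t/2\le n_i'-\lambda\le n_i-\lambda\le2k$. Note also that $|k_i-m_i|\le d_i$.

**First encoding.** Let $2^{u_i}$ be the number of unions of traces of $\mathcal C_i$ on $V_{>i}$. Name one union for each $v\in V_i\setminus X$. The cost of level $i$ exceeds its term in $\Lambda$ by
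$$n_i'(u_i-m_i)-\lambda(k_i-m_i)=-(n_i'-\lambda)(m_i-u_i)-\lambda(k_i-u_i).$$
Both $m_i-u_i$ and $k_i-u_i$ are nonnegative, and their sum is at least $d_i/35$ by Lemma 6.1. Both $n_i'-\lambda$ and $\lambda$ are at least $a_t/2$. The total excess is therefore at most
$$E_1=-\eta kd .$$

**Second encoding.** Write down the row of $M_i$ for each $v\in V_i\setminus X$. Level $i$ has excess $(n_i'-\lambda)(k_i-m_i)\le2kd_i$. For each $v\in X$, also name a member of a later class $\mathcal C_j$, $j<t$, that contains $v$. By (C3), (C4), and (C6), this member has at least $\sigma n/2$ vertices in $V_j\setminus X$. They are known, so their bits in $N^+(v)$ can be omitted. The net saving is at least $\sigma n/3\ge\eta k$, and the total excess is at most
$$E_2=2kd-\eta k|X| .$$

**Third encoding.** Write down all of $M_0,\dots,M_{t-1}$, using the saving (6). The sets $N^+(v)$ for $v\in X$ cost at most $2k$ additional bits each. The total excess is at most
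$$E_3=2k(d+|X|)-\varepsilon k|Y|/3 .$$

The smallest excess is at most any weighted average of the three. Give $E_2$ weight $\eta/8$, give $E_3$ weight $\eta^2/32$, and give $E_1$ the rest. As $\eta\le1/70$, we obtain
$$\min\{E_1,E_2,E_3\}\le-\frac\eta2kd-\frac{\eta^2}{16}k|X|-\frac{\varepsilon\eta^2}{96}k|Y| .$$
Adding (7) and the cost of $\mathcal C_t$, the graph takes at most $\Lambda+\lambda k_t-\tilde\Omega(k)D$ bits. Finally, $\Lambda+\lambda k_t=e(\mathbf n)+\lambda(k-\kappa(\mathbf n))$, and (1) applies. $\square$

*Proof of Theorem 2.1.* Sum the bound of Lemma 6.2 over all partitions and all $D\ge1$. In Case L, (2) shows that the sum is at most $2^{-\tilde\Omega(k)}Z$. In Case S, we have $|n_1-k|\le|m_0-k_0|+k_1\le D$, so at most $(2D+1)n^D\binom nk$ partitions are relevant for a given $D$. As $\log n=o(k)$, the sum is at most $2^{-\Omega(k)}Z$. By (3) and Lemma 5.4, almost always $D=0$.

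Suppose that $D=0$. Then $\mathcal C_t$ and $X$ are empty, and each $A_i$ is a perfect matching. So $\mathcal C_i$ has exactly one member for each $u\in V_{>i}$, consisting of $u$ and a subset of $V_i$. No other member covers an edge from $u$ to $V_i$, so this member is $K(u,i)$. No member contains two vertices of $V_t$, and $Y=\emptyset$ makes the other levels cliques. Thus the cover consists of the standard cliques of a layering with $\kappa(\mathbf n)=k$.

By Lemma 2.1 and (3), the graphs with a non-typical layering of this kind are negligible. Hence almost always the chosen cover is the standard cover of the unique typical layering. Together with (3), this gives $|\mathcal G(n,k)|=(1\pm n^{-\omega(1)})Z$.

The choice of covers in Sect. 5 was arbitrary. For each graph with a typical layering, choose a $k$-cover that is not a reordering of its standard cover whenever one exists, padding smaller covers with empty members. The conclusion just proved shows that almost always none exists. $\square$

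## 7 Large Covers

For larger $k$ we do not obtain the exact structure, but partitions into cliques still give the right exponent. This section is independent of the conventions of Sect. 2.

THEOREM 7.1. *If $k/n\to\infty$ and $k=o(n^2/\log^3n)$, then*
$$\log|\mathcal G(n,k)|=\binom n2-\Big(\frac29+o(1)\Big)\frac{n^3}k .$$

*Proof.* Fix a small $\delta>0$ and put $q=n^2/k$. Then $\log^3n=o(q)$ and $q=o(n)$.

For the lower bound, let $p=\lfloor3(1-\delta)k/n\rfloor$. Partition $V$ into cliques of sizes $n_i=2n(p-i)/(p(p+1))+O(1)$ for $0\le i<p$, and choose the cross edges freely. The parts and the standard cliques form a cover of size $n(p-1)/3+O(p^2)\le k$. The number of prescribed pairs is $(1+o(1))\,2n^2/(3p)=(2/9+O(\delta))nq$.

For the upper bound, put $\lambda=2q^2/(9n)$, $L=(2/\delta)\log n$, and $T=\lceil(2L/\delta)\log n\rceil$. Start with $F=\emptyset$. While $G$ has a clique $S$ with more than $L|S|$ pairs outside $F$, add its pairs to $F$. The chosen cliques have total size at most $|F|/L$, so $F$ takes $\delta|F|+O(\log n)$ bits. Let $\beta(v)=\max\{\deg_F(v)+1,\ \delta q\}$.

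Consider a member $C$ of a $k$-cover with $|C|>T$. Among its $T$ vertices of smallest $\beta$, some vertex $v_C$ has at most $2L|C|/T\le\delta|C|/\log n$ $F$-non-neighbors in $C$. Hence $|C|\le2\beta(v_C)$, and $C$ can be described with $(1+2\delta)\beta(v_C)+O(\log n)$ bits. Record the multiset of values $\beta(v_C)$, using $O(n\log n)$ bits, and order the members by these values.

As in Lemma 5.3, let $U=\{v:\lambda/\beta(v)\ge\tau\}$ with $\tau$ uniform in $[0,1]$. Encode all traces $C\cap U$, and use one bit for each pair outside $F$ that is not contained in $U$. If $U$ is empty, the traces cost nothing, and $U$ is nonempty with probability at most $\lambda/(\delta q)=o(1)$. If $|C|\le T$ or $v_C\notin U$, the trace has at most $T$ vertices and takes $O(\log^3n)$ bits. Otherwise we describe $C$ itself. The expected cost per member is thus at most $(1+3\delta)\lambda$.

Number the vertices $v_0,\dots,v_{n-1}$ by increasing $\beta$. For large $n$, each pair of $F$ lies in $U$ with probability at most $\delta$. So, compared with $\binom n2$ bits, the expected saving is at least
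$$(1-2\delta)|F|+\sum_{r=0}^{n-1}\frac{r\lambda}{\beta(v_r)}-(1+3\delta)\lambda k-O(n\log n).$$
We have $|F|\ge\sum_r(\beta(v_r)-\delta q)/2$ and $\beta/2+r\lambda/\beta\ge\sqrt{2\lambda r}$. Moreover, $\sum_r\sqrt{2\lambda r}=(4/9+o(1))nq$ and $\lambda k=2nq/9$. Some value of $\tau$, depending only on the recorded data, therefore saves at least $(2/9-O(\delta))nq$ bits. Letting $\delta\to0$ completes the proof. $\square$

## 8 Outlook

For admissible $k>n/3$, the heuristic almost always finds the optimum but does not certify it, and the rules of [8] give no help. Are there polynomial-time reduction rules or lower bounds that certify optimality on typical layered graphs?

We have not computed the constant $c$, and the structure inside the excluded windows remains open. At $k\approx n^{3/2}$, the largest level has size about $\sqrt n$, the scale below which planted cliques are believed to be hard to find. This suggests, but does not prove, that typical yes-instances stay easy up to about that point.

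Finally, uniformly chosen yes-instances are dense in the range of Theorem 2.1, unlike many practical inputs. It would be interesting to determine the typical structure when the number of edges or the maximum degree is prescribed as well.

## References

[1] M. Behrisch and A. Taraz. Efficiently covering complex networks with cliques of similar vertices. *Theoretical Computer Science*, 355, 2006.

[2] E. A. Bender, L. B. Richmond, and N. C. Wormald. Almost all chordal graphs split. *Journal of the Australian Mathematical Society, Series A*, 38, 1985.

[3] M. Cygan, S. Kratsch, M. Pilipczuk, M. Pilipczuk, and M. Wahlström. Clique cover and graph separation: New incompressibility results. *ACM Transactions on Computation Theory*, 6, 2014.

[4] M. Cygan, M. Pilipczuk, and M. Pilipczuk. Known algorithms for Edge Clique Cover are probably optimal. *SIAM Journal on Computing*, 45, 2016.

[5] P. Erdős, D. J. Kleitman, and B. L. Rothschild. Asymptotic enumeration of $K_n$-free graphs. In *Colloquio Internazionale sulle Teorie Combinatorie*, 1976.

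[6] A. Frieze and B. Reed. Covering the edges of a random graph by cliques. *Combinatorica*, 15, 1995.

[7] A. Göbel, J. Ruff, and L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.

[8] J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier. Data reduction, exact, and heuristic algorithms for clique cover. In *Proc. 8th ALENEX*. SIAM, 2006.

[9] A. Gyárfás. A simple lower bound on edge coverings by cliques. *Discrete Mathematics*, 85, 1990.

[10] M. Hujter and Z. Tuza. The number of maximal independent sets in triangle-free graphs. *SIAM Journal on Discrete Mathematics*, 6, 1993.

[11] J. Kahn and J. Park. Stability for maximal independent sets. arXiv:1808.06666, 2018.

[12] E. Kellerman. Determination of keyword conflict. *IBM Technical Disclosure Bulletin*, 16, 1973.

[13] D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

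[14] L. T. Kou, L. J. Stockmeyer, and C.-K. Wong. Covering edges by cliques with regard to keyword conflicts and intersection graphs. *Communications of the ACM*, 21, 1978.

[15] S. Nikoletseas, C. Raptopoulos, and P. G. Spirakis. Maximum cliques in graphs with small intersection number and random intersection graphs. arXiv:1204.4054, 2012.

[16] C. Palmer and B. Patkós. On the number of maximal independent sets: From Moon–Moser to Hujter–Tuza. *Journal of Graph Theory*, 2023.

[17] H. J. Prömel, A. Steger, and A. Taraz. Phase transitions in the evolution of partial orders. *Journal of Combinatorial Theory, Series A*, 94, 2001.

[18] J. S. Turner. Almost all $k$-colorable graphs are easy to color. *Journal of Algorithms*, 9, 1988.
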